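# A Three-Regime Memory Law for Variance Reduction with Random Mini-batches of Data and Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regularized empirical risk minimization with $n$ component functions and $d$ coordinates split into $k$ blocks. Each iteration reveals the partial gradients of $b$ uniformly sampled components on $p$ uniformly sampled blocks. The algorithm does not control the sampling and keeps $S$ bits between iterations. We determine, up to logarithmic factors, how many epochs must pass before variance reduction can give high accuracy. With $N=nk$, the threshold is

$$H^*(S)=\frac{N}{S\max\{1,\min\{b,\,p,\,Sbp/N\}\}}.$$

It decreases first like $1/S$, then like $1/S^2$, and then like $1/S$ again.

Our lower bound assumes equal blocks, $S\ge d$, $b\le cn/\log^2N$ and $p\le ck/\log^2N$. It holds for arbitrary update rules, at condition number one, even if the algorithm may also request a small constant fraction of an exact gradient. Without requests and with nearly linear memory, the sublinear stochastic approximation rate is optimal below the threshold, up to logarithmic factors.

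Conversely, for smooth strongly convex risks with block separable regularizers, we give a method that stores $O(d)$ numbers and $S$ further bits. It gains a digit of accuracy every $\widetilde O(1+H^*(S)+\kappa b/n)$ epochs, where $\kappa$ is the condition number.

## 1 Introduction

Many learning problems have both a large sample size and a large dimension. They usually take the form

$$\widehat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^d}\mathcal P(\theta),\qquad \mathcal P=\mathcal F+\mathcal R,\qquad \mathcal F=\frac1n\sum_{i=1}^nf_i,\tag{1.1}$$

where the $f_i$ are smooth and $\mathcal R$ is separable over blocks $\mathcal G_1,\dots,\mathcal G_k$. We picture the partial gradients $\nabla_{\mathcal G_j}f_i$ as the *cells* of an $n\times k$ array.

One line of research samples rows of this array. Stochastic averaging methods [15, 3] converge linearly from independent random rows, and for linear predictors they store $O(n+d)$ numbers. A second line samples columns. Randomized block coordinate descent [14] converges linearly from independent random columns, with equally little storage.

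The mini-batch randomized block coordinate descent (MRBCD) method of Zhao, Yu, Wang, Arora and Liu [21] samples both; see also [18, 11, 17]. Its naive version converges sublinearly. To obtain a linear rate, Zhao et al. periodically compute an exact gradient, which again requires access to all the data. They also remark that stochastic averaging does not carry over to random blocks [21, Remark 3.1]. Later methods avoid exact gradients by storing a table with an entry for every cell [6], or by fixing a partition of the array in advance [19].

This leaves a basic question. Can any method with modest memory reduce the variance from doubly random samples alone, and how much do the two mini-batch sizes help?

We answer this question up to logarithmic factors. Suppose that each iteration reveals a random *tile* of $b$ rows by $p$ columns. An *epoch* consists of $N/(bp)$ iterations, where $N=nk$.

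* **Lower bound (Theorem 4.3).** Assume equal blocks, $S\ge d$, $b\le cn/\log^2N$ and $p\le ck/\log^2N$. After $H$ epochs, with $1\le H\le cH^*(S)/\log^4N$, every $S$-bit algorithm has worst-case error $\widetilde\Omega\big(\frac dS\cdot\frac{\sigma^2}{\mu nH}\big)$. Here $\sigma^2$ bounds the gradient variance, $\mu$ is the strong convexity parameter, and $\sigma^2/(\mu nH)$ is the stochastic approximation rate. Even with $cN$ additional cells of its own choice, the algorithm cannot get below $\sigma^2/(2\mu n^2)$.

* **Upper bound (Theorem 4.2).** A variant of MRBCD that never chooses a cell converges linearly on smooth strongly convex problems. It takes $\widetilde O(1+H^*(S)+\kappa b/n)$ epochs per digit.

Thus, in this range of $b$ and $p$, mini-batching on one side alone does not lower the threshold. Mini-batching on both sides creates a regime in which memory counts quadratically.

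The closest earlier work concerns the random-query model of Raz and Zhan [13], in which each step reveals one random bit of an $N$-bit input together with its index. They show that zero-error computation of parity or majority needs time times space of order $N^2$, up to logarithmic factors. Dinur [4] proves this for bounded error through a reduction from communication complexity. For $b=p=1$ our threshold $N/S$ is theirs, and comparing a stream with one that omits an index is in the spirit of these works.

Tiles raise a different difficulty, because about $b+p$ indices describe $bp$ cells. Arguments that make all earlier memory states public then fall short by polynomial factors (Remark 4.5). Our proof instead uses the fact that the algorithm must forget.

Arjevani et al. [1] study finite sums when the sampled indices are hidden and memory is unlimited. In our model the indices are visible. Raj and Stich [12] and Sokolov et al. [16] design variance reduced methods with reduced storage. The memory lower bounds of [9, 10] concern a single nonsmooth function and a different source of hardness.

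## 2 Notations and Assumptions

We write $[n]=\{1,\dots,n\}$, $N=nk\ge3$ and $\ell=\log N$, with natural logarithms. The norm $\|\cdot\|$ is Euclidean. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $\widetilde O,\widetilde\Omega$ hide powers of $\ell$. For $\mathcal B\subseteq[n]$, let $f_{\mathcal B}=|\mathcal B|^{-1}\sum_{i\in\mathcal B}f_i$.

**Assumption 2.1.** *Each $f_i$ is convex, and $\nabla f_i$ is $T_{\max}$-Lipschitz.*

**Assumption 2.2.** *$\mathcal F$ is $\mu$-strongly convex. We write $\kappa=T_{\max}/\mu$.*

**Assumption 2.3.** *$\mathcal R(\theta)=\sum_jr_j(\theta_{\mathcal G_j})$, with each $r_j$ closed, proper and convex. The proximal map $\mathcal T^j_\eta$ of $\eta r_j$ is available.*

**Assumption 2.4.** *In each iteration the algorithm receives a uniformly random $b$-subset $\mathcal B\subseteq[n]$ and a uniformly random $p$-subset $\mathcal J\subseteq[k]$. All these sets are independent. During the iteration it may evaluate $\nabla_{\mathcal G_j}f_i$ at any points, for every $(i,j)\in\mathcal B\times\mathcal J$.*

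The sampler of [21] has $p=1$ and draws the mini-batch with replacement. Such a mini-batch can be simulated from a uniform $b$-subset, so our lower bound covers it.

**Definition 2.5.** An *$S$-bit algorithm* is in one of at most $2^S$ states between iterations. Within an iteration its computation is unrestricted. It knows the iteration number and the problem parameters, and it has a free random seed that is independent of the tiles. It may adaptively *request* cells outside the current tile, and may use them during that iteration. It runs for a fixed number $T$ of iterations, that is, for $H=Tbp/N$ epochs. Its output is a function of its final state and its seed.

An exact gradient costs $N$ requests. Finally, we define

$$\varphi(S)=S\max\{1,\min\{b,p,Sbp/N\}\},\qquad H^*(S)=N/\varphi(S).$$

## 3 Method

To compute an exact gradient from random tiles, we must count every cell once. The standard device is a bitmap [13]: fix $S$ cells, wait until each has appeared, and move on. This handles about $S$ cells per epoch.

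### 3.1 Exact Gradients from Random Tiles

We instead fix a rectangular region and record how each tile meets it. The intersection, which we call a *trace*, is again a rectangle. Its storage cost is its perimeter, while the number of cells it accounts for is its area. The same principle underlies blocking in matrix computations [7].

Let $s=\lfloor S/(100\ell^2)\rfloor\ge1$. The regions have at most $n_0$ rows and $k_0$ columns, where

$$\begin{aligned}k_0&=\min\{k,s\},& n_0&=\lfloor s/k_0\rfloor&&\text{if }sbp<N,\\ k_0&=\min\{k,\lfloor sb/n\rfloor\},& n_0&=\min\{n,\lfloor sp/k\rfloor\}&&\text{otherwise.}\end{aligned}\tag{3.1}$$

**Algorithm 1** Exact Gradient by Traces. The stored traces tell us which cells of the current region have already been counted.

> **Input:** $\widetilde\theta$. Set $\widetilde g\leftarrow0$, and cut the array into $\lceil n/n_0\rceil\lceil k/k_0\rceil$ regions.
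>
> **For** each region $I\times J$, repeat the following attempt until it succeeds.
>
> 1. Clear the list of traces, a vector $g$, and a counter.
> 2. For each of the next $\lceil2\ell N/(bp)\rceil$ tiles, form the trace $(\mathcal B\cap I)\times(\mathcal J\cap J)$. If it is nonempty:
>    * For each of its cells $(i,j)$ that lies in no stored trace, add $\nabla_{\mathcal G_j}f_i(\widetilde\theta)/n$ to $g_{\mathcal G_j}$ and increment the counter.
>    * Store its row and column indices. Abandon the attempt if this would exceed $S/(4\ell)$ indices in total.
> 3. If the counter equals $|I||J|$, the attempt succeeds. Add $g$ to $\widetilde g$.
>
> **Return** $\widetilde g$.

### 3.2 MRBCD with Traces

We use Algorithm 1 inside the semi-stochastic scheme of [8, 20, 21].

**Algorithm 2** MRBCD with Traces. Both loops use only the tiles supplied by the sampler.

> **Parameters:** $\eta=1/(16T_{\max})$ and $m=\lceil128\kappa k/p\rceil$. **Initialize:** $\widetilde\theta$.
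>
> **For** each outer iteration:
>
> 1. Compute $\widetilde g=\nabla\mathcal F(\widetilde\theta)$ by Algorithm 1, and set $\theta^{(0)}\leftarrow\widetilde\theta$.
> 2. For $t=1,\dots,m$, receive $\mathcal B\times\mathcal J$. Leave the blocks outside $\mathcal J$ unchanged, and for $j\in\mathcal J$ set
> $$\theta^{(t)}_{\mathcal G_j}\leftarrow\mathcal T^j_\eta\Big(\theta^{(t-1)}_{\mathcal G_j}-\eta\big[\nabla_{\mathcal G_j}f_{\mathcal B}(\theta^{(t-1)})-\nabla_{\mathcal G_j}f_{\mathcal B}(\widetilde\theta)+\widetilde g_{\mathcal G_j}\big]\Big).$$
> 3. Set $\widetilde\theta\leftarrow m^{-1}\sum_{t=0}^{m-1}\theta^{(t)}$.
>
> **Return** one proximal gradient step from $\widetilde\theta$ with step size $1/T_{\max}$, using Algorithm 1 for the gradient.

**Remark 3.1.** We count tiles and storage. We do not count the arithmetic needed to search the traces.

## 4 Theory

We first bound the cost of one exact gradient.

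**Lemma 4.1.** *Suppose that Assumption 2.4 holds and $S\ge100\ell^2$. Algorithm 1 returns $\nabla\mathcal F(\widetilde\theta)$ and stores $O(d)$ numbers and $S$ further bits. It has $O(1+\ell^4H^*(S))$ regions. Each attempt takes at most $3\ell$ epochs and succeeds with probability at least $5/12$.*

The proof is provided in Appendix A.

### 4.1 Linear Convergence

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.4 hold and $S\ge100\ell^2$. Let $\epsilon_0$ be the initial objective gap. After $O(\log(2+\kappa\epsilon_0/\epsilon))$ outer iterations, Algorithm 2 returns a point with expected gap at most $\epsilon$. It requests no cells and stores $O(d)$ numbers and $S$ further bits. Its expected number of epochs is*

$$O\Big(\big(\ell+\ell^5H^*(S)+\kappa b/n\big)\log(2+\kappa\epsilon_0/\epsilon)\Big).$$

The proof is provided in Appendix B.

### 4.2 Lower Bound

The hard instances are linear predictors with a ridge term:

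$$f_i(\theta)=\frac\mu2\|\theta\|^2-x_i^T\theta,\qquad\mathcal R=0,\qquad\frac1n\sum_{i=1}^n\|x_i\|^2=\sigma^2.\tag{4.1}$$

They have $\kappa=1$ and gradient variance at most $\sigma^2$.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 2.4 holds, that all blocks have size $d/k$, and that*

$$S\ge d,\qquad b\le cn/\ell^2,\qquad p\le ck/\ell^2.$$

*Consider an $S$-bit algorithm that runs for $H$ epochs and makes at most $q$ requests, where*

$$1\le H\le cH^*(S)/\ell^4,\qquad q\le cN.$$

*For all $\mu,\sigma>0$ there is an instance (4.1) on which its output $\theta$ satisfies*

$$\mathbb E\mathcal P(\theta)-\mathcal P(\widehat\theta)\ \ge\ \frac{c\,\sigma^2d}{\mu n\,(\ell^4HS+q)}\ \ge\ \frac{\sigma^2}{2\mu n^2}.$$

*The entries of the $x_i$ lie in $\{0,\pm\alpha\}$, for a number $\alpha$ that the algorithm may know.*

We outline the argument here and give the full proof in Appendix C. We place random signs on a sparse set of cells and show that flipping a typical sign changes the law of the final state by a bounded amount. There are three ingredients.

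First, we hide a cell by tilting the sampler so that its row and column never appear together, while each keeps its marginal probability. Knowledge of the sampled rows alone, or of the sampled columns alone, then says nothing about the tilt.

Second, we follow the likelihood ratio of the *current state*, capped at $3/2$. Remembering a whole tile drives this ratio to zero for $bp$ cells at little cost. However, only upward moves lose mass at the cap. We prove that $S$ bits can push it substantially upward for only about $\varphi(S)$ cells per epoch, with a corresponding bound on the sparse set.

Third, the ratio is not a martingale, because the algorithm forgets. But the contribution of a fixed past interval is a reverse martingale, and chaining over dyadic intervals controls the maximum.

**Corollary 4.4.** *Assume the conditions of Theorem 4.3 on the sampler, the blocks, $S$, $b$ and $p$. Consider algorithms without requests, and instances (4.1) with entries in $\{0,\pm\alpha\}$ for known $\alpha$.*

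*(i) An $S$-bit algorithm whose expected gap after $H\ge1$ epochs is always below $\sigma^2/(2\mu n^2)$ has $H>cH^*(S)/\ell^4$. In particular, $S>cN/(\ell^4H\min\{b,p\})$.*

*(ii) An $(S+O(d\ell))$-bit algorithm attains expected gap at most $\sigma^2/(\mu N^3)$ in $O(\ell^2+\ell^6H^*(S))$ epochs.*

The proof is provided in Appendix F.

**Remark 4.5 (Forgetting is essential).** Give each epoch to a different party, and let each party publish $S\ge C(d+b)\ell$ bits that all later parties can read. A party can publish about $S/((b+p)\ell)$ whole tiles, or all of its tiles if it has fewer, together with the sums over their new cells. Hence $\widetilde O(1+N/(S\min\{b,p\}))$ parties solve our instances with high probability. A reduction to this communication problem can therefore miss the threshold by a factor as large as $\min\{b,p\}$, up to logarithmic factors.

**Remark 4.6 (The rate below the threshold).** On (4.1), estimate each block of $\frac1n\sum_ix_i$ by averaging its observations. The number $V$ of visits to a block is binomial with mean $nH/b\ge\ell^2/c$. Thus $\mathbb E[V^{-1};V\ge1]\le2b/(nH)$ and $\mathbb P(V=0)\le1/(nH)$. The expected gap is at most $3\sigma^2/(2\mu nH)$, and $O(d\ell)$ bits suffice on our instances. For $q=0$ and $Cd\ell\le S=\widetilde O(d)$, Theorem 4.3 is therefore tight up to logarithmic factors throughout its range of $H$.

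**Remark 4.7 (Sparse regularization).** The theorem extends to $\mathcal R=\lambda\|\cdot\|_1$. Subtract the known term $(\lambda+\alpha)\mathbf 1^T\theta$ from every $f_i$. The minimizer moves by $\alpha\mathbf 1/\mu$, and the gap is still at least $\frac\mu2\|\theta-\widehat\theta\|^2$. The proof uses nothing else about the objective.

**Remark 4.8 (Scope).** We do not prove that the factor $\log(1/\epsilon)$ or the term $\kappa b/n$ in Theorem 4.2 is necessary. We also do not claim that the factor $d/S$ in the error bound is sharp when $S$ is much larger than $d$. An algorithm that chooses its tiles, or regenerates past tiles from a stored seed, lies outside the model.

## 5 Examples

The three regimes are as follows.

| Memory | Threshold $H^*(S)$ | Region tracked, up to logarithmic factors |
|---|---|---|
| $S\le N/(bp)$ | $N/S$ | $S$ cells |
| $N/(bp)\le S\le N/\max\{b,p\}$ | $N^2/(S^2bp)$ | $Sp/k$ rows by $Sb/n$ columns |
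| $S\ge N/\max\{b,p\}$ | $N/(S\min\{b,p\})$ | a strip across the array |

**One block per iteration.** For the MRBCD sampler, $H^*(S)=N/S$ for every $b\le cn/\ell^2$. With scalar blocks, high accuracy in polylogarithmically many epochs therefore needs $\widetilde\Omega(nd)$ bits, even for linear predictors. Sampling only rows or only columns needs $O(n+d)$ numbers. In this sense the obstacle noted in [21, Remark 3.1] applies to every update rule.

**Two large mini-batches.** Let $n=k=d$, $b=p=n^{3/4}$ and $S=n\operatorname{polylog}n$. Up to logarithmic factors, a bitmap takes $n$ epochs and the reduction of Remark 4.5 can prove at most $n^{1/4}$. The true threshold is $n^{1/2}$.

**Fresh versus fixed mini-batches.** If tiles are drawn from a fixed partition, as in [19], a bitmap of $N/(bp)$ bits yields an exact gradient in $O(\ell)$ expected epochs. Fresh mini-batches need $\widetilde\Omega(N/\min\{b,p\})$ bits for the same task. Whenever $N/(bp)\ge d$, resampling thus multiplies the required memory by $\max\{b,p\}$, up to logarithmic factors.

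## A Proof of Lemma 4.1

A successful attempt counts each cell of its region exactly once, so the output is exact. An index and a separator bit take at most $4\ell$ bits, so the traces fit in $S$ bits.

An attempt uses at most $3\ell N/(bp)$ tiles. A nonempty trace has at most twice as many indices as cells. Hence the expected number of indices stored per tile is at most

$$\min\{2n_0k_0bp/N,\ n_0b/n+k_0p/k\}.$$

By (3.1), the expected total per attempt is at most

$$3\ell\min\{2n_0k_0,\ n_0k/p+k_0n/b\}\le6\ell s\le\frac14\cdot\frac S{4\ell}.$$

By Markov's inequality, the list overflows with probability at most $1/4$. Some cell is missed with probability at most $N\exp(-2\ell)\le1/3$. Thus an attempt succeeds with probability at least $5/12$.

In the first case of (3.1), $n_0k_0\ge s/2=\varphi(s)/2$. In the second case,

$$n_0k_0\ge\tfrac14\min\{n,sp/k\}\min\{k,sb/n\}=\tfrac14\min\{N,\varphi(s)\}.$$

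The number of regions is at most $4N/(n_0k_0)\le16(1+N/\varphi(s))$. Since $\varphi(s)\ge(s/S)^2\varphi(S)$, this is $O(1+\ell^4H^*(S))$. ∎

## B Proof of Theorem 4.2

We adapt the argument of [8, 20]. Define the convex function

$$\mathcal D(\theta)=\mathcal F(\theta)-\mathcal F(\widehat\theta)-\nabla\mathcal F(\widehat\theta)^T(\theta-\widehat\theta).$$

Strong convexity and the optimality of $\widehat\theta$ give

$$\tfrac\mu2\|\theta-\widehat\theta\|^2\le\mathcal D(\theta)\le\mathcal P(\theta)-\mathcal P(\widehat\theta).$$

Assumption 2.1 gives the standard inequality [21, (A.7)]

$$\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(\widehat\theta)\|^2\le2T_{\max}\mathcal D(\theta).$$

Let $v=\nabla f_{\mathcal B}(\theta)-\nabla f_{\mathcal B}(\widetilde\theta)+\nabla\mathcal F(\widetilde\theta)$. Then $v-\nabla\mathcal F(\widehat\theta)$ equals $\nabla f_{\mathcal B}(\theta)-\nabla f_{\mathcal B}(\widehat\theta)$ minus the centered version of $\nabla f_{\mathcal B}(\widetilde\theta)-\nabla f_{\mathcal B}(\widehat\theta)$. By Jensen's inequality,

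$$\mathbb E\|v-\nabla\mathcal F(\widehat\theta)\|^2\le4T_{\max}\big(\mathcal D(\theta)+\mathcal D(\widetilde\theta)\big).$$

Let $\bar\theta$ be the result of updating all blocks. The proximal map is nonexpansive and sends $\widehat\theta-\eta\nabla\mathcal F(\widehat\theta)$ to $\widehat\theta$. Also $(\nabla\mathcal F(\theta)-\nabla\mathcal F(\widehat\theta))^T(\theta-\widehat\theta)\ge\mathcal D(\theta)$. Therefore

$$\mathbb E\|\bar\theta-\widehat\theta\|^2\le\|\theta-\widehat\theta\|^2-\eta\Big(\tfrac74\mathcal D(\theta)-\tfrac14\mathcal D(\widetilde\theta)\Big).$$

Each block is updated with probability $p/k$, independently of $\mathcal B$. So the actual iterate satisfies the same inequality with $\eta p/k$ in place of $\eta$. Summing over the inner loop,

$$\frac7{4m}\sum_{t=0}^{m-1}\mathbb E\mathcal D(\theta^{(t)})\le\Big(\frac{32\kappa k}{pm}+\frac14\Big)\mathcal D(\widetilde\theta)\le\frac12\mathcal D(\widetilde\theta).$$

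By convexity, each outer iteration multiplies $\mathbb E\mathcal D(\widetilde\theta)$ by at most $2/7$. A proximal gradient step of size $1/T_{\max}$ from $\widetilde\theta$ has gap at most $\frac{T_{\max}}2\|\widetilde\theta-\widehat\theta\|^2$ [2, Theorem 3.1], which is at most $\kappa\mathcal D(\widetilde\theta)$. An inner loop takes $mbp/N\le129\kappa b/n$ epochs. Lemma 4.1 completes the proof. ∎

## C Proof of Theorem 4.3

We choose a large constant $C_1$, and then a small $c$. All other constants are independent of these two. The hypotheses force $n,k\ge\ell^2/c$, so $N$ may be assumed large. Put

$$\beta=\frac{2b}n,\qquad\gamma=\frac{2p}k,\qquad\rho=\frac{\varphi(S)}S,\qquad\delta=\frac{C_1(\ell^4HS+q)}N.$$

Then

$$\beta+\gamma\le4c/\ell^2,\qquad\ell^4HS\rho\le cN,\qquad\delta\le1,\qquad\delta n\ge C_1\ell^4d/k.\tag{C.1}$$

The following lemma is proved in Appendix D.

**Lemma C.1.** *There is a set $\Omega\subseteq[n]\times[k]$ with the following properties.*

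*(i) Every column contains between $\delta n/2$ and $2\delta n$ cells of $\Omega$.*

*(ii) Every $A\subseteq\Omega$ is a disjoint union $A'\cup A''$, where $A'$ has at most $\Delta/\beta$ cells in each column, $A''$ has at most $\Delta/\gamma$ cells in each row, and*

$$\Delta=\max\Big\{1,\min\big\{2\delta\beta n,\ 4\delta\gamma k,\ 2\sqrt{\delta\beta\gamma|A|}\big\}\Big\}.$$

**Step 1: The instances.** Distribute the cells of $\Omega$ in column $j$ as evenly as possible among the coordinates of $\mathcal G_j$. Let $l(e)$ be the coordinate assigned to cell $e$. By (C.1), each coordinate receives at most $3\delta N/d$ cells.

Let $\alpha^2=n\sigma^2/|\Omega|$. Given $a\in\{\pm1\}^\Omega$, put $(x_i)_{l(e)}=\alpha a_e$ for $e=(i,j)\in\Omega$, and set all other entries to zero. This is an instance (4.1). The sign $a_e$ affects only the partial gradient in cell $e$. The minimizer is

$$\widehat\theta_l=\frac\alpha{\mu n}W_l,\qquad W_l=\sum_{e:\,l(e)=l}a_e.$$

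We write $a^e$ for $a$ with the sign at $e$ flipped.

**Step 2: Independent inclusion.** Consider $T'=8T$ rounds. Round $t$ draws independent bits $u_i^t\sim\mathrm{Bernoulli}(\beta)$ and $v_j^t\sim\mathrm{Bernoulli}(\gamma)$, and reveals the cells with $u_i^tv_j^t=1$.

A binomial variable with integer mean has that mean as a median. So with probability at least $1/4$, a round selects at least $b$ rows and at least $p$ columns. In that case a simulator picks uniform subsets of these sizes and runs one iteration of the algorithm, until $T$ iterations are done.

Since $T\ge N/(bp)\ge\ell^4/c^2$, the simulator fails to finish with probability at most $\exp(-T/4)\le N^{-10}$. Its output law is therefore within $N^{-10}$ of the algorithm's in total variation. With its counter it uses at most $2S$ bits. Moreover,

$$T'\le N^2,\qquad\beta\gamma T'=32H.$$

Fix the simulator's seed, which includes its choices of subsets, and fix $a$. Let $M_t$ be the state after round $t$. The rounds are independent. Hence, if $Z$ depends only on the first $t$ rounds,

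$$\mathbb E[Z\mid M_t]=\mathbb E[Z\mid M_t,M_{t+1},\dots,M_{T'}].\tag{C.2}$$

**Step 3: Hiding a cell.** For $e=(i,j)\in\Omega$, define

$$\xi_e^t=-\frac{(u_i^t-\beta)(v_j^t-\gamma)}{(1-\beta)(1-\gamma)}.$$

Then $\mathbb E\xi_e^t=0$ and $|\xi_e^t|\le1$. Also $1+\xi_e^t=0$ whenever $e$ is revealed. So $1+\xi_e^t$ is the density of a tilted round that never reveals $e$.

Run the simulator on independent tilted rounds. Let $\nu_e^t(\omega)$ be the probability that $M_t=\omega$ and that $e$ has not yet been requested. This sub-probability measure does not depend on $a_e$.

We now return to the untilted rounds. Let $\chi_e^t$ indicate that $e$ is requested in round $t$. Define $h_e^0=1$ and

$$h_e^t=\min\Big\{\tfrac32,\ \mathbb E\big[h_e^{t-1}(1+\xi_e^t)(1-\chi_e^t)\,\big|\,M_t\big]\Big\}.\tag{C.3}$$

This is a nonnegative function of $M_t$. Without the cap, the measures $h_e^t(\omega)\mathbb P(M_t=\omega)$ would obey the same positive linear recursion as $\nu_e^t$. Thus, by induction,

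$$h_e^t(\omega)\,\mathbb P(M_t=\omega)\le\nu_e^t(\omega).\tag{C.4}$$

Define the lost mass $\Lambda_e(a)=1-\mathbb Eh_e^{T'}$. For two laws, let $\operatorname{ov}$ denote one minus their total variation distance.

At time $T'$, the left sides of (C.4) for $a$ and for $a^e$ lie below the same measure, whose mass is at most one. Their minimum therefore has mass at least $1-\Lambda_e(a)-\Lambda_e(a^e)$. Since $h_e^{T'}\le3/2$, the laws of the final state satisfy

$$\operatorname{ov}\big(M_{T'}\text{ under }a,\ M_{T'}\text{ under }a^e\big)\ge\tfrac23\big(1-\Lambda_e(a)-\Lambda_e(a^e)\big).\tag{C.5}$$

**Step 4: The mass lost at the cap.** Let $\zeta_e^t\ge0$ be the amount removed by the minimum in (C.3). It is a function of $M_t$. Put

$$X_e^t=\sum_{r\le t}h_e^{r-1}\xi_e^r,\qquad K_e^t=\sum_{r\le t}\zeta_e^r,\qquad O_e^t=\sum_{r\le t}h_e^{r-1}(1+\xi_e^r)\chi_e^r.$$

Induction using (C.2) gives

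$$h_e^t=1+\mathbb E[X_e^t-K_e^t-O_e^t\mid M_t].\tag{C.6}$$

Since $\mathbb EX_e^t=0$, we have

$$\Lambda_e(a)=\mathbb EK_e^{T'}+\mathbb EO_e^{T'},\qquad\sum_{e\in\Omega}\mathbb EO_e^{T'}\le3q.\tag{C.7}$$

Define

$$Z_e=\max_{t\le T'}\big(\mathbb E[X_e^t\mid M_t]-\tfrac12\big)_+.$$

If $\zeta_e^t>0$, then $h_e^t=3/2$, and (C.6) yields $\mathbb E[K_e^t\mid M_t]\le Z_e$. As in the classical energy inequality for increasing processes [5],

$$\mathbb E(K_e^{T'})^2\le2\sum_t\mathbb E[\zeta_e^tK_e^t]=2\sum_t\mathbb E\big[\zeta_e^t\,\mathbb E[K_e^t\mid M_t]\big]\le2\,\mathbb E[K_e^{T'}Z_e].$$

By the Cauchy–Schwarz inequality,

$$\mathbb E(K_e^{T'})^2\le4\,\mathbb EZ_e^2.\tag{C.8}$$

**Step 5: Chaining.** We use the dyadic decomposition of Rademacher and Menshov. There are at most $2N^2$ dyadic intervals $D\subseteq[T']$, and they have at most $3\ell$ different lengths. Define

$$w_D=\beta\gamma|D|,\qquad X_e^D=\sum_{t\in D}h_e^{t-1}\xi_e^t,\qquad Y_e^D=\mathbb E[X_e^D\mid M_{\max D}].$$

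Let $y_0=1/(6\ell)$ and $V_e^D=(Y_e^D-y_0)_+$. The next lemma is proved in Appendix E.

**Lemma C.2.** *For every dyadic interval $D$,*

$$\sum_{e\in\Omega}\mathbb E(V_e^D)^2\le C\ell^2w_DS(1+\delta\rho)+N^{-4}.$$

The set $[t]$ is a disjoint union of at most $3\ell$ dyadic intervals. For each of them, (C.2) gives

$$\mathbb E[X_e^D\mid M_t]=\mathbb E[Y_e^D\mid M_t]\le y_0+\mathbb E[V_e^D\mid M_t].$$

Since $3\ell y_0=1/2$, it follows that

$$Z_e^2\le3\ell\sum_D\ \max_{t\ge\max D}\big(\mathbb E[V_e^D\mid M_t]\big)^2.$$

By (C.2), the sequence $\mathbb E[V_e^D\mid M_t]$, $t\ge\max D$, is a reverse martingale. Doob's inequality bounds the expectation of each maximum above by $4\mathbb E(V_e^D)^2$. Also $\sum_Dw_D\le3\ell\cdot32H$. Combining these facts with (C.8) and Lemma C.2, we obtain

$$\sum_{e\in\Omega}\mathbb E(K_e^{T'})^2\le C_2\ell^4HS(1+\delta\rho).$$

We divide by $|\Omega|\ge\delta N/2$ and use (C.1) and (C.7). For large $C_1$ and small $c$, this gives

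$$\frac1{|\Omega|}\sum_{e\in\Omega}\Lambda_e(a)\le\sqrt{2C_2(1/C_1+c)}+\frac6{C_1}\le\frac18.\tag{C.9}$$

This holds for every $a$ and every seed.

**Step 6: Conclusion.** We finish with Assouad's two-point argument. Let $a$ be uniform. Let $o_e$ be the mean, over $a$, of the overlap between the original algorithm's output laws under $a$ and $a^e$.

Overlap is jointly concave and does not decrease under a common map. Hence (C.5), (C.9) and Step 2 give

$$\frac1{|\Omega|}\sum_{e\in\Omega}o_e\ge\frac12-2N^{-10}\ge\frac13.$$

Let $R_l=\mathbb E(\mu n\theta_l/\alpha-W_l)^2$, where the expectation includes $a$. Flipping $a_e$ changes $W_{l(e)}$ by $2$. Any real number has squared distances summing to at least $2$ from two points that are $2$ apart. Therefore $R_{l(e)}\ge o_e$.

Each coordinate has at most $3\delta N/d$ cells, so $\sum_lR_l\ge|\Omega|d/(9\delta N)$. The mean objective gap is then

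$$\frac{\alpha^2}{2\mu n^2}\sum_lR_l\ \ge\ \frac{\sigma^2d}{18\mu n\,\delta N}=\frac{\sigma^2d}{18C_1\mu n\,(\ell^4HS+q)}.$$

Some $a$ attains at least this mean. Taking $c\le1/(18C_1)$ proves the first inequality of the theorem. The second follows from $\ell^4HS+q\le2cN$ and $d\ge k$. ∎

## D Proof of Lemma C.1

Include each cell in $\Omega$ independently with probability $\delta$. Since $\delta n\ge C_1\ell^4$, Chernoff's bound gives (i) with probability at least $3/4$.

Every binomial variable $B$ satisfies $\mathbb E\exp(B)\le\exp(2\mathbb EB)$, and hence

$$\mathbb P(B\ge2\mathbb EB+x)\le\exp(-x).\tag{D.1}$$

There are at most $N^{r+r'}$ rectangles with $r$ rows and $r'$ columns. By (D.1) and a union bound, the following hold with probability at least $3/4$. Every row has at most $2\delta k+3\ell$ cells of $\Omega$, and every rectangle satisfies

$$|\Omega\cap(I\times J)|\le2\delta|I||J|+3\ell(|I|+|J|).\tag{D.2}$$

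Fix a set $\Omega$ with all these properties. Note that $3\ell(\beta+\gamma)\le1/2$.

If $\Delta\ge2\delta\beta n$, take $A'=A$. If $\Delta\ge4\delta\gamma k$, take $A''=A$, which works because $2\delta k+3\ell\le\Delta/\gamma$.

Otherwise $\Delta\ge2\sqrt{\delta\beta\gamma|A|}$. Repeatedly remove a column with at most $\Delta/\beta$ remaining cells and put them in $A'$, or a row with at most $\Delta/\gamma$ remaining cells and put them in $A''$.

Suppose that this process stops with $r>0$ cells left, occupying rows $I$ and columns $J$. Then $|I|<\gamma r/\Delta$ and $|J|<\beta r/\Delta$. By (D.2),

$$r<\frac{2\delta\beta\gamma r^2}{\Delta^2}+\frac{3\ell(\beta+\gamma)r}\Delta\le\frac r2+\frac r2,$$

a contradiction. So the process exhausts $A$, which proves (ii). ∎

## E Proof of Lemma C.2

Put $g_{ij}^t=h_{(i,j)}^{t-1}/((1-\beta)(1-\gamma))$. These weights lie in $[0,2]$ and are determined before round $t$. We have

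$$X_{(i,j)}^D=-\sum_{t\in D}g_{ij}^t(u_i^t-\beta)(v_j^t-\gamma).$$

For $I\times\{j\}\subseteq\Omega$ and $0<\lambda\le1$, define

$$z_{I,j}^t=\sum_{i\in I}g_{ij}^t(u_i^t-\beta),\qquad\psi_\lambda(z)=\min\{\lambda z^2,|z|\}.$$

**Step 1: A typical event.** Let $\mathcal E$ be the event that the following two statements hold, together with their counterparts in which rows and columns, $u$ and $v$, and $\beta$ and $\gamma$ are exchanged.

First, for every row $i$ and dyadic interval $D$,

$$\sum_{t\in D}u_i^t\le2\beta|D|+15\ell.\tag{E.1}$$

Second, for every nonempty $I\times\{j\}\subseteq\Omega$, every dyadic $D$, and every $\lambda$ with $1/\lambda\in[N^3]$ and $2\lambda\beta|I|\le1$,

$$\sum_{t\in D}\psi_\lambda(z_{I,j}^t)\le C_3|I|\big(\lambda\beta|D|+\ell\big).\tag{E.2}$$

We claim that $\mathbb P(\mathcal E^c)\le N^{-10}$ if $C_3$ is large. By (D.1), each instance of (E.1) fails with probability at most $N^{-15}$.

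For (E.2), condition on the rounds before $t$. Then $z=z_{I,j}^t$ is a sum of independent centered variables bounded by $2$. Its variance is at most $\tau=4\beta|I|\le2/\lambda$. Bernstein's inequality gives

$$\mathbb P(|z|\ge x)\le2\exp\Big(-\frac{x^2}{2\tau+4x/3}\Big)\le2\exp(-\psi_\lambda(x)/8).$$

Hence $\mathbb E\exp(\psi_\lambda(z)/16)\le3$. We also have

$$\exp(\psi_\lambda(z)/32)-1\le\lambda z^2\exp(\psi_\lambda(z)/32).$$

The right side has mean at most $C\lambda\tau$, as we check in two cases.

* If $\tau\ge1$, use the Cauchy–Schwarz inequality and $\mathbb Ez^4\le3\tau^2+4\tau\le7\tau^2$.
* If $\tau<1$, use $z^2\exp(|z|/32)\le C(\cosh z-1)$ and $\mathbb E\cosh z\le\exp(2\tau)$.

Thus the conditional mean of $\exp(\psi_\lambda(z)/32)$ is at most $\exp(C\lambda\beta|I|)$. We iterate over $t\in D$ and apply Markov's inequality. For large $C_3$, each instance of (E.2) fails with probability at most $N^{-20|I|}$. There are at most $2N^{r+6}$ instances with $|I|=r$. A union bound proves the claim.

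From now on, fix $D$ and write

$$w=w_D,\qquad\bar X_e=X_e^D\mathbf 1_{\mathcal E},\qquad\bar Y_e=\mathbb E[\bar X_e\mid M_{\max D}].$$

Since $|X_e^D|\le2N^2$, we have $\mathbb E(Y_e^D-\bar Y_e)^2\le4N^{-6}$. It therefore suffices to prove

$$\sum_{e\in\Omega}\mathbb E(\bar Y_e-y_0)_+^2\le C\ell^2wS(1+\delta\rho).\tag{E.3}$$

We have $-(u-\beta)(v-\gamma)\le\gamma u+\beta v$. So (E.1) and (C.1) give

$$\bar X_e\le8w+30(\beta+\gamma)\ell\le8w+y_0/2.$$

If $w\le y_0/16$, the left side of (E.3) is zero. We may thus assume

$$w>y_0/16,\qquad\bar Y_e\le16w.\tag{E.4}$$

**Step 2: An exponential bound for a fixed set.** Fix $A\subseteq\Omega$ and $y\ge y_0$. Take $A'$, $A''$ and $\Delta$ from Lemma C.1, and set

$$1/\lambda=\big\lceil\max\{2\Delta,\ 4C_3w/y\}\big\rceil.$$

This integer is at most $N^3$, because $\Delta\le N$ and $w\le32H\le N$.

Let $I_j$ be the set of rows of $A'$ in column $j$, and let $z_j^t=z_{I_j,j}^t$. Since $|I_j|\le\Delta/\beta$, we have $2\lambda\beta|I_j|\le1$. Because the weights are nonnegative, this implies $\lambda z_j^t\ge-1$.

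For $x\ge-1$ and $v\sim\mathrm{Bernoulli}(\gamma)$,

$$\log\mathbb E\exp(-x(v-\gamma))\le\gamma\big(\exp(-x)-1+x\big)\le\gamma\min\{x^2,|x|\}.$$

We apply this to the independent variables $v_j^t$, conditionally on the past and on $u^t$. Iterating over $t\in D$ gives

$$\mathbb E\exp\Big(\lambda\sum_{e\in A'}X_e^D-\lambda\gamma\sum_j\sum_{t\in D}\psi_\lambda(z_j^t)\Big)\le1.$$

On $\mathcal E$, inequality (E.2) yields

$$\gamma\sum_j\sum_{t\in D}\psi_\lambda(z_j^t)\le C_3|A'|(\lambda w+\gamma\ell)\le|A'|y/2.$$

The last step uses the choice of $\lambda$, and $C_3\gamma\ell\le y_0/4$ from (C.1). Outside $\mathcal E$, all $\bar X_e$ vanish. Hence

$$\mathbb E\exp\Big(\lambda\sum_{e\in A'}(\bar X_e-y/2)\Big)\le2.\tag{E.5}$$

Exchanging rows and columns gives the same bound for $A''$.

**Step 3: Level sets.** Fix a value $\omega$ of $M_{\max D}$ with probability $\pi>0$, and let $\iota=\log(2/\pi)$. For $y_0\le y\le16w$, consider the deterministic set

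$$A=\{e\in\Omega:\bar Y_e(\omega)\ge y\}.$$

Restrict (E.5) to the event $M_{\max D}=\omega$ and apply Jensen's inequality. This gives $\lambda|A'|y/2\le\iota$, and likewise for $A''$. Thus

$$|A|\le\frac{4\iota}{\lambda y}\le C\iota\Big(\frac1y+\frac w{y^2}\Big)+\frac{C\iota}y\min\big\{\delta\beta n,\ \delta\gamma k,\ \sqrt{\delta\beta\gamma|A|}\big\}.$$

One of the two terms on the right is at least $|A|/2$. Solving for $|A|$ in each case, we find

$$|A|\le C\iota\Big(\frac1y+\frac w{y^2}\Big)+C\delta\min\Big\{\frac{\iota\beta n}y,\ \frac{\iota\gamma k}y,\ \frac{\iota^2\beta\gamma}{y^2}\Big\}.$$

We have $1/y\le16w/y^2$, and (E.4) gives $1\le96\ell w$. Therefore

$$|A|\le\frac{C\ell w}{y^2}\,\Gamma(\iota),\qquad\Gamma(\iota)=\iota+\delta\min\{\iota\beta n,\ \iota\gamma k,\ \iota^2\beta\gamma\}.$$

Integrating over the levels and using $\log(16w/y_0)\le C\ell$, we obtain

$$\sum_{e\in\Omega}(\bar Y_e(\omega)-y_0)_+^2\le\int_{y_0}^{16w}2y\cdot\frac{C\ell w}{y^2}\,\Gamma(\iota)\,dy\le C\ell^2w\,\Gamma(\iota).$$

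Finally, we average over $\omega$. There are at most $2^{2S}$ states, so

$$\mathbb P\big(\iota\ge(2S+1)\log2+x\big)\le\exp(-x).$$

Hence $\mathbb E\iota\le CS$ and $\mathbb E\iota^2\le CS^2$. It follows that

$$\mathbb E\Gamma(\iota)\le CS\big(1+\delta\min\{\beta n,\gamma k,S\beta\gamma\}\big)\le CS(1+\delta\rho).$$

This proves (E.3) and the lemma. ∎

## F Proof of Corollary 4.4

Part (i) is Theorem 4.3 with $q=0$, together with $\varphi(S)\le S\min\{b,p\}$.

For (ii), note that $S\ge k\ge\ell^2/c\ge100\ell^2$ and that $\widehat\theta=-\nabla\mathcal F(0)/\mu$. Run Algorithm 1 at $\widetilde\theta=0$, allowing $\lceil8\ell\rceil$ attempts per region. All partial sums are $\alpha/n$ times integers of absolute value at most $n$, so they take $O(d\ell)$ bits.

By Lemma 4.1, the run takes $O(\ell^2+\ell^6H^*(S))$ epochs. It fails with probability at most $N(7/12)^{8\ell}\le N^{-3}$. On success, output $\widehat\theta$. On failure, output $0$, whose gap is at most $\sigma^2/(2\mu)$. ∎
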